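\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\NNR}{\textnormal{\textsc{NNReach}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Sm}{\mathcal{S}}

\begin{document}

\title{The Smoothness Threshold for $\ER$-Hardness of Reachability in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Smoothness Threshold for Reachability}
\institute{}

\maketitle

\textbf{Abstract:} The reachability problem asks whether a neural network maps some point of a given polyhedron into a second given polyhedron. Wurm proved it NP-hard for all continuous non-affine activations, and hard for the Existential Theory of the Reals, $\ER$, for a list of particular ones. We prove $\ER$-hardness for every activation that, on some interval, is not affine and has a H\"older continuous derivative. No rationality or computability of the activation is assumed, and the networks need neither identity nodes nor a hidden layer. We also determine how much smoothness is necessary. Hardness persists if the derivative has modulus of continuity $h^{1/(\log\log(1/h))^c}$, and among regular moduli this is optimal unless $\ER$ lies in nondeterministic subexponential time. Finally, there is a continuously differentiable activation, affine on no interval, whose reachability problem is NP-complete. This answers a question of Wurm.

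\section{Introduction}

When a neural network is part of a safety-critical system, one would like a proof that no admissible input produces a dangerous output. If both conditions are given by linear inequalities, the search for such an input is the reachability problem. We denote it by \NNR$(F)$, where $F$ is the set of activation functions the network may use. For the Rectified Linear Unit the problem is NP-complete, by work of Katz et al.\ \cite{Katz} and of S\"alzer and Lange \cite{lange}.

Our point of departure is the paper of Wurm \cite{Wurm}, which studies how the complexity depends on $F$. Using a result on Constraint Satisfaction Problems from \cite{Jonsson}, Wurm shows that \NNR$(id,f)$ is NP-hard whenever $f$ is continuous and not affine. The main theorem there gives $\ER$-hardness for non-linear polynomials, the exponential function and its relatives, the Gaussian, the arctangent and a cosine activation. Each case rests on a functional equation from which multiplication can be defined. The same list is used in \cite{BCW}, and \cite{Wurm26} counts the usual sigmoidal activations among the hard cases. Isac et al.\ \cite{Isac}, also by functional equations, relate networks that combine several activations to Tarski's exponential function problem.

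The closest general result is due to Miltzow and Schmiermann \cite{MS}. They prove $\ER$-hardness for systems of linear constraints together with one curved equality constraint. The curve has to be at least twice continuously differentiable, with non-zero curvature and rational first and second derivatives at the origin. Since their linear constraints may mix arguments and values of the non-linear function, their setting corresponds to networks with identity nodes.

We remove these conditions and locate the point at which hardness ends. Our results are the following.
\begin{description}
\item[1.)] If $f$ is not affine and has a H\"older continuous derivative on some interval, then \NNR$(f)$ is $\ER$-hard, already for networks without hidden layer. The H\"older exponent may even decay like $(\log\log(1/h))^{-c}$ at distance $h$ (Theorem \ref{hard}).
\item[2.)] For every $\gamma\in(0,1)$ there is a strictly increasing $f$, affine on no interval, whose derivative has modulus of continuity $O(2^{-(\log(1/h))^\gamma})$ and for which \NNR$(id,f)$ is NP-complete (Corollary \ref{inNP}). The first open question of \cite{Wurm} asks for an activation that is not semilinear and has its reachability problem in NP.
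\item[3.)] For regular moduli, the decay permitted in 1.) is best possible unless $\ER\subseteq{}$NSUBEXP. Without any hypothesis, we characterize the moduli that are compatible with rational witnesses of polynomial size (Theorem \ref{threshold}).
\end{description}

The lower bound follows the plan of \cite{MS}: arithmetic is simulated approximately on doubly exponentially small numbers, and a separation bound turns approximate solutions into exact ones. In \cite{MS} the small numbers and the products both come from the quadratic term of a Taylor expansion. For us no such term need exist at any point; $f$ may be an antiderivative of a Weierstra{\ss} function. We multiply by slopes instead. That slopes carry a multiplication is a familiar idea in model theory \cite{MPP,HW}, where derivatives are available as limits. An existential formula cannot take a limit, and our main step is a system of constraints that uses an approximate multiplication to reach a scale on which multiplication is more accurate.

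For the upper bound we repeatedly round off the corners of a polygon, in windows so narrow that small instances cannot detect them. The spacing of the stages is in the spirit of Liouville numbers and of Ladner's theorem \cite{Ladner}.

Section \ref{prelim} fixes the definitions and the results we quote. Section \ref{lower} presents the lower bound and Section \ref{upper} its limits. Section \ref{concl} lists open questions. The longer proofs are in the Appendix.

\section{Preliminaries and Network Reachability Problems}\label{prelim}

We use the model of \cite{lange,Wurm}. Throughout, $\N=\{1,2,\dots\}$, logarithms are binary, and hardness refers to polynomial-time many-one reductions.

\begin{definition}
Let $F$ be a set of functions $\R\to\R$.

a) An \emph{$F$-network} consists of a layer of input nodes, any number of hidden layers, and a layer of output nodes. Each node outside the input layer computes $\sigma(\sum_j c_jy_j+b)$. Here the $y_j$ are the values of the preceding layer, the \emph{weights} $c_j$ and the \emph{bias} $b$ are rational, and $\sigma\in F$ is the node's \emph{activation}.

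b) An instance of \NNR$(F)$ is an $F$-network $N$ together with two finite systems of non-strict linear inequalities with rational coefficients, the \emph{input} and the \emph{output specification}. A \emph{witness} is a real vector $x$ such that $x$ satisfies the former and $N(x)$ the latter. The instance is \emph{positive} if it has a witness.

c) The \emph{size} of an instance is the length of its binary encoding.
\end{definition}

This size is polynomially related to the one in \cite{Wurm}. Every instance of \NNR$(f)$ is one of \NNR$(id,f)$. We prove lower bounds for the former problem and upper bounds for the latter, so that both kinds apply to both problems.

We measure smoothness by a H\"older exponent that may depend on the scale.

\begin{definition}\label{gauge}
a) A \emph{gauge} is a non-decreasing function $\rho\colon\N\to\N$. It is \emph{polylogarithmic} if $\rho(L)\le c\,(\log 2L)^c$ for some $c\in\N$ and all $L$. It is \emph{efficient} if $\rho(L)$ can be computed in time polynomial in $L$. For unbounded $\rho$ we put $\rho^{-1}(j)=\min\{L\mid\rho(L)\ge j\}$.

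b) A function $f$ is \emph{$\rho$-smooth} on an open interval $I$ if it is continuously differentiable on $I$ and there is a constant $C$ such that, for all $L\in\N$ and $x,y\in I$,
\[|x-y|\le2^{-L}\ \Rightarrow\ |f'(x)-f'(y)|\le C\,2^{-L/\rho(L)}.\]

c) $\Sm_\rho$ is the set of all $f\colon\R\to\R$ for which there is an open interval on which $f$ is $\rho$-smooth and not affine.
\end{definition}

A derivative that is H\"older continuous with exponent $\alpha$ fits the constant gauge $\lceil1/\alpha\rceil$. Faster growing gauges admit rougher functions. Outside the interval in c), the function $f$ is arbitrary.

\subsection{Basics on the Existential Theory of the Reals}

The class $\ER$ consists of the problems that reduce to the solvability over $\R$ of Boolean combinations of polynomial equations and inequalities with integer coefficients. It contains NP and lies in PSPACE \cite{canny}. We write NSUBEXP for $\bigcap_{\varepsilon>0}\mathrm{NTIME}(2^{n^\varepsilon})$, a class that is closed under our reductions.

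\begin{definition}
An instance of \emph{ETR-INV} is a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ in variables $x_1,\dots,x_n$. The question is whether it has a solution in $[\frac12,2]^n$.
\end{definition}

By adding unused variables we may assume that $n\ge2$ and that there are at most $n$ equations.

\begin{theorem}\label{quoted}
a) \textnormal{\cite[Theorem 7]{AAM}} ETR-INV is $\ER$-complete.

b) \textnormal{\cite[Theorem 1]{JPT}} Let $n\ge2$, let $P\subseteq\R^n$ be defined by $l$ polynomial equations and non-strict inequalities, and let $g$ be a further polynomial. Suppose that all these polynomials have degree at most $4$ and integer coefficients of absolute value at most $H$. Then the minimum of $g$ on a compact connected component of $P$ is zero or has absolute value at least
\[\bigl(2^{4-n/2}\max\{H,2n+2l\}\,4^n\bigr)^{-n8^n}.\]
\end{theorem}

The next statement is a standard consequence; compare \cite{MS}.

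\begin{lemma}\label{gap}
There is a $c_0\in\N$ with the following property. Suppose that $x\in[\frac12,2]^n$ satisfies the linear equations of an ETR-INV instance, and that $|x_ix_j-1|\le2^{-2^{c_0n}}$ for each of its equations $x_ix_j=1$. Then the instance is solvable.
\end{lemma}

\begin{proof}
Let $P$ be the set of points of $[\frac12,2]^n$ satisfying the linear equations. It is non-empty, compact and convex. Let $g$ be the sum of $(x_ix_j-1)^2$ over the other equations. Theorem \ref{quoted} b) applies with $l\le3n$ and $H=2n$. Hence $\min_Pg$ is zero or at least $(128n\,4^n)^{-n8^n}$. For a large enough absolute constant $c_0$, the latter number exceeds $n\,2^{-2^{c_0n}}\ge g(x)$. So the minimum is zero.\hfill$\blacksquare$
\end{proof}

\subsection{Basics on Linear Programming}

We need two classical facts about linear inequalities, see \cite{Schrijver}, and recall their proofs for the sake of the constants. By $\mathbf 1$ we denote the all-ones vector.

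\begin{lemma}\label{LP}
Let $A$ be an integer matrix with $\nu$ columns and entries of absolute value at most $H\ge1$. Let $b$ be an integer vector and $\Delta=(\nu H)^\nu$.

a) If $Az\le b$ is solvable, it has a solution $z\in\frac1Q\Z^\nu$ with an integer $1\le Q\le\Delta$ and $\|z\|_\infty\le\nu\Delta\|b\|_\infty$.

b) If $Az\le b+\varepsilon\mathbf 1$ is solvable and $0\le\varepsilon(\nu+1)\Delta<1$, then $Az\le b$ is solvable.
\end{lemma}

\begin{proof}
All subdeterminants of $A$ have absolute value at most $\Delta$.

a) A minimal face of the polyhedron is the solution set of a subsystem $A'z=b'$ with linearly independent rows. Choose a maximal non-singular square submatrix of $A'$, set the remaining coordinates to zero and apply Cramer's rule.

b) Otherwise, by Farkas' lemma, some extreme ray $y$ of the cone $\{y\ge0\mid y^TA=0\}$ has $y^Tb<0$. Its support is a minimal dependent set of rows and so has at most $\nu+1$ elements. By Cramer's rule we can scale $y$ to have integer entries at most $\Delta$. Multiplying the solvable system by $y^T$ gives $0\le-1+\varepsilon(\nu+1)\Delta$, a contradiction.\hfill$\blacksquare$
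\end{proof}

\section{Complexity Results for Smooth Activations}\label{lower}

Our first main result replaces the list of activations in \cite{Wurm} by one local condition.

\begin{theorem}\label{hard}
Let $\rho$ be a polylogarithmic gauge and $f\in\Sm_\rho$. Then \NNR$(f)$ is $\ER$-hard. This holds already for networks without hidden layer in which all weights are $0$ or $1$ and all biases are $0$.
\end{theorem}

\begin{proof}
See Appendix \ref{apphard}.\hfill$\blacksquare$
\end{proof}

If one prefers networks with a linear output layer, the nodes of our construction form a single hidden layer. The reduction knows only finitely many rational constants associated with $f$, so $f$ need not be computable.

The idea is as follows. Fix a point $p$. For small $z$, the number $f(a+z)-f(a)-f(p+z)+f(p)$ is close to $(f'(a)-f'(p))\,z$. An input $a$ therefore acts as an adjustable factor. Given small positive numbers $t$ and $u$, one equation tunes this factor to approximately $r=u/t$. Applying it repeatedly yields approximations of $tr^2,tr^3,\dots$, all of which are forced to be positive. Far down this sequence we find a new pair with ratio at most $r^2$, on a scale small enough to repeat the step. Linearly many rounds give the accuracy that Lemma \ref{gap} asks for.

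\begin{corollary}\label{holder}
a) \NNR$(f)$ is $\ER$-hard if there is an open interval on which $f$ is not affine and has a H\"older continuous derivative. In particular, it suffices that $f$ be twice continuously differentiable and not affine on some interval.

b) Let the graph of $f$ be a Boolean combination of polynomial inequalities with integer coefficients. Then either $f$ is affine on each interval of the complement of a finite set, or \NNR$(f)$ and \NNR$(id,f)$ are $\ER$-complete.
\end{corollary}

\begin{proof}
a) Apply Theorem \ref{hard} with a constant gauge. For the second statement, note that $f'$ is Lipschitz and non-constant near a point where $f''\ne0$.

b) A semialgebraic function is twice continuously differentiable outside a finite set. If it is not affine on one of the remaining intervals, then a) applies. For membership in $\ER$, introduce variables for the argument and the value of every node and link them by the formula defining the activation.\hfill$\blacksquare$
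\end{proof}

Part a) covers the polynomial, exponential, Gaussian and trigonometric activations of \cite{Wurm} at once, now without identity nodes. It applies equally to the logistic function, tanh, softplus, softsign, GELU, SiLU and Mish, and to their rescalings by arbitrary non-zero real constants.

\section{Rough Activations and the Smoothness Threshold}\label{upper}

Every non-affine, continuously differentiable function multiplies with arbitrary accuracy on sufficiently small scales. One might therefore expect Theorem \ref{hard} to hold for all of them. The obstacle is that an instance has to reach those scales, and our second main result shows that this can be prevented.

\begin{theorem}\label{easy}
Let $\rho$ be an unbounded gauge. There are a strictly increasing function $f\colon\R\to\R$, which is $\rho$-smooth on $\R$ and affine on no open interval, and a constant $c\in\N$, such that the following hold for $B(n)=(n+\rho^{-1}(cn^c))^c$.

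a) Every positive instance of \NNR$(id,f)$ of size $n$ has a rational witness of bit size at most $B(n)$.

b) If $\rho$ is efficient, then \NNR$(id,f)\in\mathrm{NTIME}(B(n))$.
\end{theorem}

\begin{proof}
See Appendix \ref{appeasy}.\hfill$\blacksquare$
\end{proof}

\begin{corollary}\label{inNP}
For every $\gamma\in(0,1)$ there is a strictly increasing, continuously differentiable $f\colon\R\to\R$, affine on no open interval, such that \NNR$(id,f)$ is NP-complete and, for some constant $C$,
\begin{equation}\label{modulus}
|f'(x)-f'(y)|\le C\,2^{-(\log(1/|x-y|))^\gamma}\qquad\text{whenever }0<|x-y|\le\tfrac12.
\end{equation}
\end{corollary}

\begin{proof}
Choose $j\in\N$ with $1/j<1-\gamma$ and apply Theorem \ref{easy} to $\rho(L)=\lceil L^{1/j}\rceil$. This gauge is efficient and $\rho^{-1}$ is polynomially bounded, so the problem is in NP. Since $L/\rho(L)\ge(L+1)^\gamma$ for large $L$, the choice $L=\lfloor\log(1/|x-y|)\rfloor$ gives \eqref{modulus}. NP-hardness of \NNR$(id,f)$ holds for every continuous non-affine $f$ by \cite{Wurm}.\hfill$\blacksquare$
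\end{proof}

For $\gamma=1$, condition \eqref{modulus} says that $f'$ is Lipschitz, and every non-affine such $f$ is $\ER$-hard by Corollary \ref{holder}. So if $\mathrm{NP}\ne\ER$, the threshold within the family \eqref{modulus} lies exactly at $\gamma=1$. Gauges give a finer description. We say that $f$ has \emph{short witnesses} if all positive instances of \NNR$(f)$ have rational witnesses of bit size polynomial in the size of the instance.

\begin{theorem}\label{threshold}
Let $\rho$ be a gauge.

a) Assume $\ER\not\subseteq\mathrm{NSUBEXP}$. Let $\rho$ be efficient, and regular in the sense that $\log\rho(L)/\log\log L$ has a limit in $[0,\infty]$. Then \NNR$(f)$ is $\ER$-hard for all $f\in\Sm_\rho$ if and only if $\rho$ is polylogarithmic.

b) Some $f\in\Sm_\rho$ has short witnesses if and only if there is an $\varepsilon>0$ with $\rho(L)\ge L^\varepsilon$ for all large $L$.
\end{theorem}

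\begin{proof}
See Appendix \ref{appeasy}.\hfill$\blacksquare$
\end{proof}

\begin{remark}
The hypothesis in a) is used only for the direction ``only if''. Some hypothesis is to be expected there: if $\mathrm{NP}=\ER$, then \NNR$(id,f)$ is $\ER$-hard for every continuous non-affine $f$. Part b) is unconditional.
\end{remark}

\section{Conclusion and Further Questions}\label{concl}

The $\ER$-hardness of reachability does not depend on functional equations, on arithmetic properties of the activation, or on a second derivative. A non-constant derivative with a nearly H\"older modulus of continuity is enough, whereas a merely continuous derivative is compatible with membership in NP. The following questions remain.

\begin{description}
\item[1.)] The proof of Theorem \ref{easy} uses that the specifications are non-strict. Does the threshold move if strict inequalities are allowed?
\item[2.)] Our rounded polygons still pass through their former corners, which a convex function cannot do. Is \NNR$(f)$ $\ER$-hard for every convex, differentiable, non-affine $f$?
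\item[3.)] Does Theorem \ref{hard} hold for deep networks with a box as input specification and a single inequality as output specification?
\end{description}

\newpage
\section{Appendix}

\subsection{Proof of Theorem \ref{hard}}\label{apphard}

Until the end of Lemma \ref{scale}, $\rho$ is an arbitrary gauge. Let $f$ be $\rho$-smooth and not affine on the open interval $I$. As $f'$ is continuous and not constant, there are rational $p,q\in I$ with $f'(p)\ne0$ and $f'(q)\ne f'(p)$. Let $J$ be the closed interval with endpoints $p$ and $q$. Choose $\kappa\in\Q$ such that the function
\[s(a)=\kappa\,\frac{f'(a)-f'(p)}{f'(p)}\]
satisfies $s(q)\ge2$. Since $s(p)=0$, we have $[0,2]\subseteq s(J)$. Put
\[T(z)=\frac{f(p+z)-f(p)}{f'(p)},\qquad M(a,z)=\kappa\Bigl(\frac{f(a+z)-f(a)}{f'(p)}-T(z)\Bigr).\]
For small $z$, these expressions approximate $z$ and $s(a)z$.

\begin{definition}
An \emph{admissible system} is a finite set of linear equations and non-strict linear inequalities with rational coefficients, each of one of two kinds. Those of the first kind are in the variables themselves. Those of the second kind are homogeneous and involve only terms $T(z)$ and $M(a,z)$, where $a$ and $z$ are distinct variables.
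\end{definition}

\begin{lemma}\label{net}
An admissible system can be turned in polynomial time into an instance of \NNR$(f)$ of the form stated in Theorem \ref{hard}, whose witnesses are exactly the solutions of the system extended by a coordinate equal to $p$.
\end{lemma}

\begin{proof}
Take an input node for each variable and one more input node. The input specification fixes the extra node to $p$ and contains the conditions of the first kind. The output nodes compute those values $f(p)$, $f(p+z)$, $f(a)$ and $f(a+z)$ that occur in the system; each argument is an input or a sum of two distinct inputs. A condition of the second kind is homogeneous, so after multiplication by $|f'(p)|$ it is a linear condition on the outputs with rational coefficients. These conditions form the output specification. Only $p$, $\kappa$ and the sign of $f'(p)$ are needed to write the instance down.\hfill$\blacksquare$
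\end{proof}

\begin{lemma}\label{precision}
There is a $K\in\N$ with the following property. Let $m,d\in\N$ satisfy
\begin{equation}\label{suitable}
m\ge K\rho(4^{d+1}m),
\end{equation}
and let $16^{-4^d}\le r\le\frac1{16}$. Then for all $a\in J$ and $0\le z\le2r^m$ we have $a+z\in I$ and
\begin{equation}\label{approx}
|T(z)-z|\le r^2z,\qquad|M(a,z)-s(a)z|\le r^2z.
\end{equation}
\end{lemma}

\begin{proof}
Choose $L_0\in\N$ with $J+[0,2^{-L_0}]\subseteq I$. Let $C$ be the constant of Definition \ref{gauge} and $C_1=C(1+2|\kappa|)/|f'(p)|$. If $L\ge L_0$, $a\in J$ and $0\le z\le2^{-L}$, then by the mean value theorem both left-hand sides in \eqref{approx} are at most $C_12^{-L/\rho(L)}z$.

Choose $K\ge2$ with $4K-1\ge L_0$ and $2^{4(K-2)}\ge8C_1$. Given $m,d,r$, put $R=\lfloor\log(1/r)\rfloor$ and $L=mR-1$. We have $4\le R\le4^{d+1}$ and $m\ge K$. Hence $L_0\le L\le4^{d+1}m$, and $2r^m\le2^{-L}$. By \eqref{suitable}, $\rho(L)\le m/K$, so $L/\rho(L)\ge KR-1$. Therefore
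\[C_12^{-L/\rho(L)}\le C_12^{1-KR}\le2^{-2R-2}\le r^2,\]
as required.\hfill$\blacksquare$
\end{proof}

The next lemma is the core of the reduction. Its conclusion includes $t>0$, although no strict inequality is available.

\begin{lemma}\label{scale}
Given $m,d\in\N$ satisfying \eqref{suitable}, one can construct, in time polynomial in $m+d$, a solvable admissible system $\Sigma_{m,d}$ with two distinguished variables $t,u$ such that in every solution $t>0$ and the ratio $r=u/t$ satisfies
\[16^{-4^d}\le r\le16^{-2^d}\qquad\text{and}\qquad t\le r^m.\]
\end{lemma}

\begin{proof}
Say that a pair $(t,u)$ of reals has \emph{level} $j$ if it satisfies these conditions with $j$ in place of $d$. The pair $(16^{-m},16^{-m-1})$ has level $0$ and can be fixed by two equations of the first kind.

We describe a block of conditions that raises the level by one. Given variables $t,u$, write $z_0=t$ and $z_1=u$, take new variables $a,z_2,\dots,z_{8m+3}$, and require
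\[a\in J,\qquad0\le z_{i+1}\le t,\qquad M(a,z_i)=T(z_{i+1})\qquad(0\le i\le8m+2).\]
The \emph{result} of the block is the pair $(t',u')=(z_{8m},z_{8m+3})$. Suppose that $(t,u)$ has level $j<d$ and let $r=u/t$. Then $r\le\frac1{16}$, and \eqref{approx} holds for all $a\in J$ and $z\in[0,t]$.

\emph{In every solution of the block, the result has level $j+1$.} The equation $M(a,t)=T(u)$ and \eqref{approx} give $|s(a)t-u|\le r^2(t+u)\le2r^2t$, that is, $|s(a)-r|\le2r^2$. Using \eqref{approx} again,
\begin{equation}\label{factor}
(r-3r^2)z\le M(a,z)\le(r+3r^2)z\qquad(0\le z\le t).
\end{equation}
Also $(1-r^2)z\le T(z)\le(1+r^2)z$ for these $z$. The equations of the block thus imply
\[\frac r2\,z_i\le\frac{r-3r^2}{1+r^2}\,z_i\le z_{i+1}\le\frac{r+3r^2}{1-r^2}\,z_i\le2r\,z_i.\]
So all $z_i$ are positive, and $r'=u'/t'$ satisfies
\[r^4\le r^3/8\le r'\le8r^3\le r^2.\]
This gives $16^{-4^{j+1}}\le r'\le16^{-2^{j+1}}$. From $(2r)^2\le r$ and $t\le1$ we obtain $t'\le(2r)^{8m}t\le r^{4m}\le(r')^m$.

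\emph{The block has a solution extending $(t,u)$.} By \eqref{approx} and $s(q)\ge2$,
\[M(p,t)=0\le T(u)\le t\le M(q,t).\]
As $M(\cdot,t)$ is continuous on $J$, some $a\in J$ satisfies $M(a,t)=T(u)$. For this $a$ we have \eqref{factor}. If $z_i\in[0,t]$ has been chosen, then
\[T(0)=0\le M(a,z_i)\le(r+3r^2)t\le(1-r^2)t\le T(t).\]
By continuity of $T$, there is a $z_{i+1}\in[0,t]$ with $T(z_{i+1})=M(a,z_i)$.

The system $\Sigma_{m,d}$ consists of the pair of level $0$ and $d$ blocks, each applied to the pair produced just before it. The result of the last block is the distinguished pair. Both assertions follow by induction.\hfill$\blacksquare$
\end{proof}

\begin{proof}[Theorem \ref{hard}]
Now let $\rho(L)\le c\,(\log2L)^c$. For $m=d^{c+1}$ we have
\[K\rho(4^{d+1}m)\le Kc\,\bigl(2d+3+(c+1)\log d\bigr)^c=O(d^c).\]
Hence there is a constant $d_0$ such that \eqref{suitable} holds for $m=d^{c+1}$ whenever $d\ge d_0$.

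Given an instance $\Phi$ of ETR-INV with $n$ variables, put $d=\max\{d_0,c_0n\}$ and $m=d^{c+1}$. We extend $\Sigma_{m,d}$ by variables $\xi_1,\dots,\xi_n$ with $t/2\le\xi_i\le2t$, and by the following conditions:
\begin{description}
\item[$\bullet$] for each equation $x_i=1$, the equation $\xi_i=t$;
\item[$\bullet$] for each equation $x_i+x_j=x_k$, the equation $\xi_i+\xi_j=\xi_k$;
\item[$\bullet$] for each equation $x_ix_j=1$, a new variable $b\in J$ with
\begin{equation}\label{inv}
|M(b,t)-T(\xi_i)|\le T(u),\qquad|M(b,\xi_j)-T(t)|\le T(u).
\end{equation}
\end{description}
Each condition in \eqref{inv} is a pair of inequalities of the second kind. The resulting system $\Psi$ is therefore admissible, and it is computable in polynomial time. By Lemma \ref{net} and Theorem \ref{quoted} a), it remains to show that $\Psi$ is solvable if and only if $\Phi$ is.

Consider any solution of $\Sigma_{m,d}$ and let $r=u/t$. For $x\in[\frac12,2]^n$ and $\xi=tx$ we have $\xi_i\le2r^m$. So \eqref{approx} yields, for all $b\in J$,
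\begin{equation}\label{errors}
\begin{aligned}
|M(b,t)-T(\xi_i)-(s(b)-x_i)\,t|&\le3r^2t,\\
|M(b,\xi_j)-T(t)-(s(b)x_j-1)\,t|&\le3r^2t.
\end{aligned}
\end{equation}
Moreover $|T(u)-rt|\le r^3t$ and $r^2+3r\le1$, whence
\begin{equation}\label{tolerance}
3r^2t\le T(u)\le(2r-3r^2)\,t.
\end{equation}

Suppose that $x$ solves $\Phi$. Take a solution of $\Sigma_{m,d}$ and set $\xi=tx$. For each equation $x_ix_j=1$ choose $b\in J$ with $s(b)=x_i$. Then \eqref{inv} follows from \eqref{errors} and the left inequality of \eqref{tolerance}. Thus $\Psi$ is solvable.

Conversely, take a solution of $\Psi$ and put $x=\xi/t$, which is possible since $t>0$. This point lies in $[\frac12,2]^n$ and satisfies the linear equations of $\Phi$. For an equation $x_ix_j=1$, the inequalities \eqref{inv}, \eqref{errors} and \eqref{tolerance} give $|s(b)-x_i|\le2r$ and $|s(b)x_j-1|\le2r$. Consequently
\[|x_ix_j-1|\le x_j\,|x_i-s(b)|+|s(b)x_j-1|\le6r\le6\cdot16^{-2^d}\le2^{-2^{c_0n}}.\]
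By Lemma \ref{gap}, $\Phi$ is solvable.\hfill$\blacksquare$
\end{proof}

\subsection{Proofs of Results in Section \ref{upper}}\label{appeasy}

Let $\rho$ be an unbounded gauge. We obtain the activation of Theorem \ref{easy} as a limit of piecewise affine functions. For $k\in\N$ put
\[D_k=k+2+\rho^{-1}(2k^2),\qquad\delta_k=2^{-D_k},\qquad\mu_k=8\delta_k/\delta_{k+1},\]
and define lengths $\ell_k$ and $w_k$ by
\[\ell_1=\delta_1,\qquad w_k=\ell_k\,\delta_k^{\,k},\qquad\ell_{k+1}=w_k/\mu_k.\]
The numbers $\delta_k,\mu_k,\ell_k,w_k$ are powers of two. We have $\delta_1\le\frac1{16}$ and $\delta_{k+1}\le\delta_k/2$. Hence $\mu_k\ge16$, and $\mu_k$ divides $(\delta_k/\delta_{k+1})^4$. By induction, $\ell_k=\delta_k\prod_{j<k}(\delta_j^{\,j}/8)$. So $W_k:=\log(1/w_k)$ equals $D_k+3(k-1)+\sum_{j\le k}jD_j$, and we obtain
\begin{equation}\label{sizes}
\ell_k\le\delta_k,\qquad D_k\le W_k\le2k^2D_k,\qquad\rho(D_k)\ge2k^2.
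\end{equation}

A \emph{$k$-cell} is an interval $[p,p+\ell_k]$ with $p\in\ell_k\Z$. A \emph{$k$-window} is an open interval $(p,p+w_k)$ with $p\in\ell_k\Z\cap[-k,k]$. Starting from $f_1=id$, we construct continuous functions $f_k$ with the following properties:
\begin{description}
\item[i)] $f_k(0)=0$, and $f_k(x)=x$ for $|x|\ge k$;
\item[ii)] on each $k$-cell, $f_k$ is affine with slope in $\delta_k^{12}\Z$;
\item[iii)] the slopes on adjacent $k$-cells differ by at most $\delta_k$.
\end{description}

Let $f_k$ be given, and let $\eta_p$ be its right slope at $p$ minus its left slope at $p$. Define $F_k=f_k$ outside the $k$-windows. For $x=p+vw_k$ in a $k$-window, $0<v<1$, put
\begin{equation}\label{round}
F_k(x)=f_k(x)+w_k\bigl(-\eta_p\,v(1-v)^2+\delta_k\,v^2(1-v)^2\bigr).
\end{equation}
The added term vanishes at both ends of the window. Its derivative with respect to $x$ is $-\eta_p$ at the left end and $0$ at the right end. Every corner of $f_k$ is the left end of a $k$-window, so $F_k$ is continuously differentiable.

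On $[0,1]$, the polynomials $v(1-v)^2$ and $v^2(1-v)^2$ are at most $\frac12$ in absolute value. Their first derivatives are bounded by $1$, and their second derivatives by $4$ and $2$, respectively. As $|\eta_p|\le\delta_k$, it follows that
\begin{equation}\label{Fk}
|F_k-f_k|\le\delta_kw_k,\qquad|F_k'-f_k'|\le2\delta_k,\qquad|F_k'(x)-F_k'(y)|\le\frac{6\delta_k}{w_k}|x-y|.
\end{equation}
At a corner, $f_k'$ may be read as either one-sided derivative.

Let $f_{k+1}$ be the function that agrees with $F_k$ on $\ell_{k+1}\Z$ and is affine on each $(k+1)$-cell. The ends of all $k$-cells and $k$-windows lie in $\ell_{k+1}\Z$. Therefore
\begin{equation}\label{step}
f_{k+1}=f_k\text{ outside the $k$-windows},\qquad|f_{k+1}-f_k|\le\delta_kw_k.
\end{equation}
This gives i) for $f_{k+1}$. The slope of $f_{k+1}$ on a cell is the mean of $F_k'$ over that cell. Since $6\delta_k\ell_{k+1}/w_k\le\delta_{k+1}$, the last inequality in \eqref{Fk} gives iii) and also
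\begin{equation}\label{mean}
|f_{k+1}'-F_k'|\le\delta_{k+1}.
\end{equation}
For ii), note that an integer polynomial of degree at most four has difference quotients in $\mu_k^{-3}\Z$ between consecutive points of $\mu_k^{-1}\Z$. Both $\eta_p$ and $\delta_k$ lie in $\delta_k^{12}\Z$. By \eqref{round}, the slopes of $f_{k+1}$ thus lie in $\delta_k^{12}\mu_k^{-3}\Z\subseteq\delta_{k+1}^{12}\Z$. This completes the construction.

\begin{lemma}\label{limit}
The $f_k$ converge to a function $f$ with the following properties.

a) $|f-f_k|\le w_k$ for all $k$.

b) If $Q$ is an integer with $1\le Q\le\delta_k^{-k}$ and $x\in\frac{\ell_k}{Q}\Z$, then $f(x)=f_k(x)$.

c) $f$ is affine on no open interval.

d) $f$ is continuously differentiable, and the values of $f'$ and the slopes of all $f_k$ lie in $[\frac12,\frac32]$.

e) $f$ is $\rho$-smooth on $\R$.
\end{lemma}

\begin{proof}
a) Uniform convergence and the bound follow from \eqref{step}, because $\sum_{j\ge k}\delta_jw_j\le w_k$.

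b) Let $j\ge k$ and $p\in\ell_j\Z$. Then $x-p$ is an integer multiple of $\ell_j/Q$, and $\ell_j/Q\ge\ell_j\delta_k^{\,k}\ge w_j$. So $x$ lies in no $j$-window, and $f_{j+1}(x)=f_j(x)$ by \eqref{step}.

c) Every non-empty open interval contains a $k$-window for some $k$. The window contains $\mu_k-1\ge15$ points of $\ell_{k+1}\Z$, and at these points $f=f_{k+1}=F_k$ by b). On the window, $F_k$ is a polynomial of degree exactly four. It agrees with an affine function in at most four points.

d) By \eqref{Fk} and \eqref{mean}, $|F_{k+1}'-F_k'|\le3\delta_{k+1}$. So the continuous functions $F_k'$ converge uniformly. As $F_k\to f$, the function $f$ is continuously differentiable, and
\begin{equation}\label{tail}
|f'-F_k'|\le6\delta_{k+1}.
\end{equation}
Furthermore $|F_k'-1|\le2\delta_1+6\delta_2\le\frac12$ for all $k$. This bound passes to the limit $f'$ and to the slopes of $f_{k+1}$, which are means of $F_k'$.

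e) Let $|x-y|\le h=2^{-L}$. Since $f'$ is bounded, the finitely many $L$ with $h>\ell_1$ affect only the constant. Otherwise choose $k$ with $\ell_{k+1}<h\le\ell_k$, and put $\theta=\min\{1,h/w_k\}$.

The points $x,y$ lie in equal or adjacent $k$-cells. So $|F_k'(x)-F_k'(y)|\le5\delta_k$ by iii) and \eqref{Fk}. Together with the last inequality in \eqref{Fk}, this shows $|F_k'(x)-F_k'(y)|\le6\delta_k\theta$. We also have $\delta_{k+1}=8\delta_k\ell_{k+1}/w_k\le8\delta_k\theta$. By \eqref{tail},
\[|f'(x)-f'(y)|\le6\delta_k\theta+12\delta_{k+1}\le102\,\delta_k\theta=102\cdot2^{-D_k-\max\{0,L-W_k\}}.\]
From $h\le\ell_k\le\delta_k$ we get $L\ge D_k$. Hence \eqref{sizes} yields
\[D_k+\max\{0,L-W_k\}\ \ge\ \frac{D_k}{W_k}\,L\ \ge\ \frac L{2k^2}\ \ge\ \frac L{\rho(L)},\]
which proves e).\hfill$\blacksquare$
\end{proof}

Parts a) and b) serve the two directions of the next proof. By a), replacing $f_k$ with $f$ cannot make a small instance positive. By b), it cannot make one negative.

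\begin{proof}[Theorem \ref{easy}]
Take $f$ from Lemma \ref{limit}. Parts c), d) and e) give the stated analytic properties.

Consider an instance of size $n$. Introduce a variable for each input, and two for each further node, namely its argument and its value. After clearing denominators, the instance becomes a system $\Gamma$ of linear inequalities with integer coefficients and of conditions $y=f(x)$, where $x,y$ are distinct variables. By adding unused variables we may assume that all coefficients, including the constant terms, have absolute value at most $2^\nu$, where $\nu$ is the number of variables. The system is computable in polynomial time, so $\nu$ is polynomial in $n$. Put
\[k=14(\nu+1).\]

The \emph{pieces} of $f_k$ are the $k$-cells inside $[-k,k]$ and the two rays $(-\infty,-k]$ and $[k,\infty)$. By i), ii) and Lemma \ref{limit} d), on each piece we have $f_k(x)=\alpha x+\beta$ with
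\[\alpha\in\delta_k^{12}\Z\cap[\tfrac12,\tfrac32],\qquad\beta\in\delta_k^{12}\ell_k\Z,\qquad|\beta|\le k.\]
A \emph{selection} assigns a piece to each condition $y=f(x)$ of $\Gamma$. Given a selection, replace every such condition by the inequalities saying that $x$ lies in its piece, together with
\[\pm\,\delta_k^{-12}(y-\alpha x-\beta)\le0.\]
The resulting linear system has the form $Az\le\ell_kb$ with $A$ and $b$ integral. Since $D_k\ge k\ge\nu$, we have $\nu+1\le2^\nu\le\delta_k^{-1}$. So the entries of $A$ are bounded by $H=\delta_k^{-13}$, and the number $\Delta=(\nu H)^\nu$ of Lemma \ref{LP} is at most $\delta_k^{-14\nu}$.

We claim that $\Gamma$ is solvable if and only if the linear system of some selection is.

Suppose that $z$ solves $\Gamma$. For each condition $y=f(x)$, select a piece containing the value of $x$. By Lemma \ref{limit} a), $Az\le\ell_kb+\delta_k^{-12}w_k\mathbf 1$. Thus $z/\ell_k$ solves $Az'\le b+\varepsilon\mathbf 1$ with $\varepsilon=\delta_k^{k-12}$, and
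\[\varepsilon(\nu+1)\Delta\le\delta_k^{k-13-14\nu}=\delta_k<1.\]
By Lemma \ref{LP} b), the system $Az'\le b$ is solvable, and hence so is $Az\le\ell_kb$.

Conversely, suppose that $Az\le\ell_kb$ is solvable for some selection. By Lemma \ref{LP} a), it has a solution $z\in\frac{\ell_k}Q\Z^\nu$ with $Q\le\Delta\le\delta_k^{-k}$ and $\|z\|_\infty\le\nu\Delta\|\ell_kb\|_\infty$. This solution satisfies $y=f_k(x)$ in place of each condition $y=f(x)$. By Lemma \ref{limit} b), $f$ and $f_k$ agree at all its coordinates. So $z$ solves $\Gamma$, and the claim is proved.

a) By \eqref{sizes}, the rational solution just found has bit size polynomial in $k+D_k$. Here $k$ is polynomial in $n$ and $D_k=k+2+\rho^{-1}(2k^2)$. Its input coordinates therefore form a witness of bit size at most $B(n)$, for a suitable $c$.

b) The algorithm computes $D_1,\dots,D_k$, guesses a selection, computes $\alpha$ and $\beta$ for the selected pieces, and tests the linear system for solvability. As $\rho$ is efficient, the first step takes time polynomial in $k+D_k$. So do the guess and the linear programming step.

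It remains to compute $f_k$ on a selected cell $[x,x+\ell_k]$; on the rays $f_k=id$. For $j=1,\dots,k$ we determine the restriction of $f_j$ to $U_j=[x-3\ell_j,x+3\ell_j]$. It consists of at most seven affine parts, whose data have bit size polynomial in $k+D_k$. By \eqref{round} and the definition of $f_{j+1}$, a value $f_{j+1}(y)$ is obtained from the restriction of $f_j$ to $[y-2\ell_j,y+2\ell_j]$ by a bounded number of arithmetic operations, comparisons and roundings. For $y\in U_{j+1}$ this interval lies in $U_j$, because $3\ell_{j+1}\le\ell_j$. So each restriction is computed from the previous one in time polynomial in $k+D_k$. The total running time is at most $B(n)$ for a suitable $c$.\hfill$\blacksquare$
\end{proof}

\begin{proof}[Theorem \ref{threshold}]
a) If $\rho$ is polylogarithmic, Theorem \ref{hard} applies. Otherwise the limit of $\log\rho(L)/\log\log L$ is $\infty$. Then for every $i\in\N$ we have $\rho(L)\ge(\log L)^i$ for all large $L$, and so $\rho^{-1}(j)\le\lceil2^{j^{1/i}}\rceil$ for all large $j$. Consequently, the bound of Theorem \ref{easy} satisfies $B(n)=O(2^{n^\varepsilon})$ for every $\varepsilon>0$. For the function $f\in\Sm_\rho$ of that theorem, \NNR$(f)$ thus lies in NSUBEXP. Its $\ER$-hardness would imply $\ER\subseteq{}$NSUBEXP.

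b) If $\rho(L)\ge L^\varepsilon$ for all large $L$, then $\rho^{-1}$ is polynomially bounded, and Theorem \ref{easy} a) provides an $f\in\Sm_\rho$ with short witnesses.

Suppose that there is no such $\varepsilon$, and let $f\in\Sm_\rho$ be arbitrary. Let $K$ be its constant from Lemma \ref{precision}, and fix $0<\varepsilon<\frac12$. There are arbitrarily large $L$ with $\rho(L)<L^\varepsilon$. For these put
\[m=K\rho(L),\qquad d=\lfloor\tfrac15\log L\rfloor.\]
Once $L$ is large, $4^{d+1}m\le4KL^{2/5+\varepsilon}\le L$, so \eqref{suitable} holds. Lemmas \ref{net} and \ref{scale} then give a positive instance of \NNR$(f)$ of size $O(L^{c_1\varepsilon})$, where $c_1$ does not depend on $\varepsilon$. Each of its witnesses has a coordinate $t$ with $0<t\le16^{-2^d}$. A rational number in this range has bit size at least $2^d\ge L^{1/5}/2$. Since $\varepsilon$ can be taken arbitrarily small, no polynomial in the size of the instance bounds the size of a rational witness.\hfill$\blacksquare$
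\end{proof}

\end{document}
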